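\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\floatname{algorithm}{Method}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{On the exact worst-case convergence rate of the maximum residual block Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a consistent linear system with a $(t,\alpha,\beta)$ row paving, Sun and Qin proved that the squared error of the maximum residual block Kaczmarz method contracts by the factor $1-\mu/(t-1)$, where $\mu=\sigma_{\min}^2(A)/\beta$. We determine the exact worst-case factor for all values of $t$, $\alpha$, $\beta$ and $\sigma_{\min}(A)$. It never exceeds $(1-\mu/(2t-3))^2$, and it is strictly smaller than the earlier factor whenever $\mu<2-1/(t-1)$. The upper bound comes from showing that a slow iteration forces the next one to be fast. Matching examples then determine the worst-case number of iterations, for every tolerance, to within two. The result also gives sharp rates for Motzkin's method and for remotest projections onto finitely many subspaces. For the pseudoinverse-free average block method with relaxation parameter one, we prove the factor $(1+\mu/(2t-3))^{-2}$ for $t\ge3$, which is sharp to first order in $\mu$ for $t\ge4$.
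\end{abstract}

\section{Introduction}\label{sec:1}

Consider a consistent system of linear equations
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
with least-norm solution $x_\star=A^\dagger b$. The Kaczmarz method \cite{Kac} solves it by projecting the iterate onto the solution set of one equation at a time, and its speed depends on the order in which the equations are used. Tight bounds for the cyclic order were recently given by Yu and Diakonikolas \cite{YD}. For rows sampled with probability proportional to their squared norms, Strohmer and Vershynin \cite{SV} showed that the expected squared error contracts by the factor $1-\sigma_{\min}^2(A)/\|A\|_F^2$.

The greedy order, which uses the equation with the largest residual, goes back to Agmon \cite{Agm} and to Motzkin and Schoenberg \cite{MS}. It is known as Motzkin's method or the maximal residual Kaczmarz (MRK) method. Bai and Wu \cite{BW} analyzed a randomized variant using the fact that the equation treated last has zero residual. Du and Gao \cite{DG} obtained the corresponding deterministic estimate, whose factor is $1-\sigma_{\min}^2(A)/(m-1)$ for rows of unit length. Nutini et al.\ \cite{Nut} gave bounds in terms of a Hoffman-type constant, together with a multi-step analysis of the norms of the selected rows. Haddock and Needell \cite{HN} gave bounds in terms of the dynamic range of the residuals. These last two kinds of bound can be smaller on a particular system, but they require more information than singular values.

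Block methods project onto several equations at once. Needell and Tropp \cite{NT} analyzed random block selection by means of row pavings, and Necoara \cite{Nec} replaced the block projection by an extrapolated average of row projections. Greedy selection among subspaces was studied by Griebel and Oswald \cite{GO} for Schwarz methods, and by Borodin and Kopeck\'a \cite{BK} under the name of remotest projections. The work closest to ours is that of Sun and Qin \cite{SQ}, who introduced the maximum residual block Kaczmarz (MRBK) method and its average block variant (MRABK). For a paving with $t$ blocks and upper paving bound $\beta$, their main result \cite[Theorem 2.1]{SQ} is
\begin{equation}\label{eq:old}
\|x_{k+1}-x_\star\|_2^2\le\Bigl(1-\frac{\mu}{t-1}\Bigr)^{k}\Bigl(1-\frac{\mu}{t}\Bigr)\|x_0-x_\star\|_2^2,
\qquad \mu=\frac{\sigma_{\min}^2(A)}{\beta}.
\end{equation}
We know of no better bound in these parameters for $t\ge3$. Exact rates are known for alternating projections onto two subspaces, by Aronszajn \cite{Aro} and Kayalar and Weinert \cite{KW}, and for simultaneous projections, by Reich and Zalas \cite{RZ}.

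In this paper we find the exact worst-case rate of the MRBK method, under the same hypotheses as \eqref{eq:old}. If $\mu\ge t-1$, the method terminates within two iterations. Otherwise, from the third iteration on, the factor $1-\mu/(t-1)$ in \eqref{eq:old} can be replaced by $q^2$, where $q=q(t,\mu,\alpha/\beta)$ is given in Definition \ref{def:q} and satisfies
\begin{equation}\label{eq:q0}
q\le q_0:=\min\Bigl\{1-\frac{\mu}{2t-3},\ \sqrt{1-\frac{\mu}{t-1}},\ t-1-\mu\Bigr\}.
\end{equation}
For every choice of the parameters we construct a system on which the error norm is multiplied by exactly $q$ at every iteration. The upper bound is obtained by applying the singular value bound to two consecutive errors jointly, and by using a spectral gap that the lower paving bound creates. We also extend the denominator $2t-3$ to the MRABK method.

Section \ref{sec:2} contains the upper bound, the matching examples and the evaluation of $q$. Section \ref{sec:3} treats the MRABK method. Section \ref{sec:4} gives a small example and some values of the convergence factors, and Section \ref{sec:5} concludes.

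\medskip
\noindent\textbf{Notation and basic assumptions.} We write $A^\dagger$, $\mathcal R(A)$, $\sigma_{\min}(A)$ and $\sigma_{\max}(A)$ for the pseudoinverse, the range, and the smallest nonzero and largest singular values of $A$. The Euclidean norm is $\|\cdot\|_2$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. Throughout, $\{\V_1,\dots,\V_t\}$ is a fixed partition of $\{1,\dots,m\}$ with $t\ge2$. The corresponding row blocks are $A_{\V_i}\ne0$ and $b_{\V_i}$. The error is $e_k=x_k-x_\star$. Whenever $e_k\neq0$, we put
\[
u_k=\frac{e_k}{\|e_k\|_2},\qquad c_k=\frac{\|e_{k+1}\|_2}{\|e_k\|_2}.
\]
All upper bounds hold however ties in the selection rule are broken.

\section{Maximum residual block Kaczmarz method}\label{sec:2}

We begin by recalling the method of \cite{SQ} and the notion of a row paving.

\begin{algorithm}[ht]
\caption{The MRBK method \cite{SQ}}\label{alg:1}
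\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Choose $i_k\in\arg\max_{1\le i\le t}\|b_{\V_i}-A_{\V_i}x_k\|_2$
\STATE $x_{k+1}=x_k+A_{\V_{i_k}}^\dagger(b_{\V_{i_k}}-A_{\V_{i_k}}x_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Row paving \cite{NT,SQ}]
Let $0<\alpha\le\beta$. The partition is a $(t,\alpha,\beta)$ row paving of $A$ if $\alpha\le\sigma_{\min}^2(A_{\V_i})$ and $\sigma_{\max}^2(A_{\V_i})\le\beta$ for all $i$.
\end{definition}

With such a paving we associate the numbers
\begin{equation}\label{eq:par}
\mu=\frac{\sigma_{\min}^2(A)}{\beta},\qquad \eta=\frac{\alpha}{\beta},\qquad p=t-2,\qquad \nu=t-1-\mu,\qquad y_0=2-\mu=\nu+1-p.
\end{equation}

\begin{definition}[The factor $q$]\label{def:q}
Let $0<\mu<t-1$ and $0<\eta\le1$. For $t=2$, put $q=\nu$. For $t\ge3$, put
\begin{gather*}
y_1=p\nu,\qquad y_2=\max\{y_1,\ y_0+p\eta\},\\
\psi(s)=\max\{s^2,\ y_0s,\ (y_1+y_2)s-y_1y_2\},\\
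F(c)=2pc^2+\psi(1+c)+\psi(1-c)-2(\nu+1),
\end{gather*}
and let $q$ be the smaller of $\nu$ and the unique zero of $F$ in $(0,1)$.
\end{definition}

Let us check that this zero exists. Since $y_1-y_0=(p-1)(\nu+1)\ge0$, we have for $s\ge0$
\begin{equation}\label{eq:psi}
\psi(s)=\begin{cases}
y_0s,& s\le y_0,\\
s^2+(s-y_1)(y_2-s),& y_1<s<y_2,\\
s^2,&\text{otherwise}.
\end{cases}
\end{equation}
The function $\psi(1+c)+\psi(1-c)$ is convex and even, hence nondecreasing for $c\ge0$. Thus $F$ is strictly increasing on $[0,1]$. If $y_1<1<y_2$, then $\psi(1)=y_2-y_1(y_2-1)<y_2\le\nu+1$. Otherwise $\psi(1)=\max\{1,y_0\}<\nu+1$. In both cases $F(0)<0$, while $F(1)\ge2\mu>0$. Closed forms for $q$ are given in Theorem \ref{thm:form}.

The following theorem sharpens \eqref{eq:old}.

\begin{theorem}\label{thm:upper}
Suppose that \eqref{eq:sys} is consistent, that the partition is a $(t,\alpha,\beta)$ row paving, and that $x_0\in\mathcal R(A^T)$. If $\mu\ge t-1$, then the MRBK method gives $x_2=x_\star$. If $\mu<t-1$, then for every $k\ge1$,
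\begin{equation}\label{eq:main}
\|x_{k+1}-x_\star\|_2^2\le q^{2(k-1)}\,\bar q^{\,2}\Bigl(1-\frac{\mu}{t}\Bigr)\|x_0-x_\star\|_2^2,
\end{equation}
where $\bar q=\min\{\sqrt{1-\mu/(t-1)},\ \nu\}\ge q$.
\end{theorem}

\begin{proof}
Put $H_i=\beta^{-1}A_{\V_i}^TA_{\V_i}$. The space $\mathcal R(A^T)$ contains all the errors and is invariant under every $H_i$, so we restrict all operators to it. Then
\begin{equation}\label{eq:H}
\operatorname{spec}(H_i)\subset\{0\}\cup[\eta,1],\qquad \sum_{i=1}^tH_i\succeq\mu I.
\end{equation}
Let $Q_i$ be the orthogonal projector onto $\ker H_i$, so that $H_i\preceq I-Q_i$. The index $i_k$ maximizes $e_k^TH_ie_k$, and $e_{k+1}=Q_{i_k}e_k$. Hence, if $e_k\ne0$,
\begin{equation}\label{eq:greedy}
u_k^TH_ju_k\le u_k^TH_{i_k}u_k\le1-c_k^2\qquad\text{for all }j.
\end{equation}
As in \cite{SQ}, summing over $j$ and using $H_{i_{k-1}}u_k=0$ for $k\ge1$ gives
\begin{equation}\label{eq:one}
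c_0^2\le1-\frac{\mu}{t},\qquad c_k^2\le1-\frac{\mu}{t-1}\quad(k\ge1).
\end{equation}
In Steps 1--3 we fix $k\ge1$ with $e_{k+1}\ne0$.

\smallskip
\emph{Step 1: a matrix inequality.} We have $i_k\ne i_{k-1}$, because $u_k^TH_{i_k}u_k\ge\mu/t>0$. Let $J$ be the set of the other $p$ indices, and put
\[
S=y_0I+\sum_{j\in J}H_j,\qquad z_\pm=\frac{u_k\pm u_{k+1}}{\sqrt2}.
\]
Since $u_k^Tu_{k+1}=c_k$, we have $\|z_\pm\|_2^2=1\pm c_k$. The relations $H_{i_{k-1}}u_k=0$ and $H_{i_k}u_{k+1}=0$ imply
\[
H_{i_{k-1}}\preceq I-u_ku_k^T,\qquad H_{i_k}\preceq I-u_{k+1}u_{k+1}^T.
\]
Inserting these bounds in \eqref{eq:H}, we obtain
\begin{equation}\label{eq:S}
z_+z_+^T+z_-z_-^T=u_ku_k^T+u_{k+1}u_{k+1}^T\preceq S\preceq(\nu+1)I.
\end{equation}
In particular $1+c_k\le\nu+1$, so
\begin{equation}\label{eq:nu}
0<c_k\le\nu.
\end{equation}
For $k=1$ this shows that $e_2\neq0$ is impossible when $\mu\ge t-1$. From now on $\nu>0$, and in Steps 2 and 3 we assume $t\ge3$.

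\smallskip
\emph{Step 2: $S$ has no eigenvalue in $(y_1,y_2)$.} Let $Q=\sum_{j\in J}Q_j$. Then
\begin{equation}\label{eq:SQ}
0\preceq S\preceq(\nu+1)I-Q.
\end{equation}
Write $Q=UU^T$, where $U$ is formed by placing orthonormal bases of the spaces $\ker H_j$, $j\in J$, side by side. By \eqref{eq:SQ}, the matrix $M=(\nu+1)I-U^TU$ is positive semidefinite. It has at most $p$ diagonal blocks, each equal to $\nu I$. Splitting a vector $\xi=\sum_j\xi_j$ into its block components gives
\[
\xi^TM\xi\le\Bigl(\sum_j\|M^{1/2}\xi_j\|_2\Bigr)^2=\nu\Bigl(\sum_j\|\xi_j\|_2\Bigr)^2\le p\nu\|\xi\|_2^2.
\]
So every eigenvalue of $U^TU$, and therefore every nonzero eigenvalue of $Q$, is at least $\nu+1-p\nu$. By \eqref{eq:SQ}, it follows that $z^TSz\le y_1\|z\|_2^2$ on $\mathcal R(Q)$.

A vector in $\ker Q$ is orthogonal to $\ker H_j$ for every $j\in J$, so $z^TSz\ge(y_0+p\eta)\|z\|_2^2$ on $\ker Q$. The two subspaces have complementary dimensions. By the Courant--Fischer theorem, every eigenvalue of $S$ is at most $y_1$ or at least $y_0+p\eta$, as claimed.

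\smallskip
\emph{Step 3: a two-step inequality.} Let $z$ be any vector with $zz^T\preceq S$, and put $s=\|z\|_2^2$. We show that $z^TSz\ge\psi(s)$. The bounds $z^TSz\ge s^2$ and $z^TSz\ge y_0s$ follow from $S\succeq zz^T$ and $S\succeq y_0I$. For the third bound, note that $z$ is orthogonal to $\ker S$, so $z=Sw$ for some $w$. From $w^TSw\ge(w^Tz)^2=(w^TSw)^2$ we get $w^TSw\le1$. By Step 2,
\[
0\le w^TS(S-y_1I)(S-y_2I)w\le z^TSz-(y_1+y_2)s+y_1y_2,
\]
which is the third bound.

We apply this to $z_+$ and $z_-$. By \eqref{eq:greedy} at the indices $k$ and $k+1$,
\[
z_+^TSz_++z_-^TSz_-=u_k^TSu_k+u_{k+1}^TSu_{k+1}\le2y_0+p(2-c_k^2-c_{k+1}^2).
\]
Consequently
\begin{equation}\label{eq:two}
p(c_k^2+c_{k+1}^2)+\psi(1+c_k)+\psi(1-c_k)\le2(\nu+1).
\end{equation}

\smallskip
\emph{Step 4: pairing the iterations.} We have $q\le\bar q$. For $t=2$ this follows from $\nu<1$, and for $t\ge3$ it follows from $F(c)\ge2(t-1)c^2-2\nu$.

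To prove \eqref{eq:main} we may assume $e_{k+1}\ne0$. Suppose that $c_j>q$ for some $1\le j\le k$. By \eqref{eq:nu} we have $q<\nu$, so $t\ge3$ and $F(q)=0$. Since $\psi(1+c)+\psi(1-c)$ is nondecreasing, \eqref{eq:two} gives $c_j^2+c_{j+1}^2\le2q^2$. Thus
\[
c_j>q\quad\Longrightarrow\quad c_jc_{j+1}\le q^2.
\]
Read $c_1,\dots,c_k$ from left to right and pair each term exceeding $q$ with its successor. Every pair has product at most $q^2$. Every unpaired term is at most $q$, except possibly $c_k$, which is at most $\bar q$ by \eqref{eq:one} and \eqref{eq:nu}. Hence $c_1\cdots c_k\le q^{k-1}\bar q$. Together with the bound on $c_0$ in \eqref{eq:one}, this proves \eqref{eq:main}.
\end{proof}

The next theorem shows that $q$ cannot be decreased for any value of the parameters. In the extremal systems two blocks are used alternately, while the other blocks keep residuals as large as the selection rule permits.

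\begin{theorem}\label{thm:lower}
Let $t\ge2$, $0<\alpha\le\beta$, $0<\mu<t-1$ and $0<c\le q$. There exist a consistent system with a $(t,\alpha,\beta)$ row paving and $\sigma_{\min}^2(A)=\mu\beta$, and a vector $x_0\in\mathcal R(A^T)$ with $x_0\ne x_\star$, such that the MRBK method satisfies
\begin{equation}\label{eq:lower}
\|x_k-x_\star\|_2^2=c^{2k}\|x_0-x_\star\|_2^2\qquad\text{for all }k\ge0.
\end{equation}
Here ties are resolved in favor of the smallest index. If $c<q$, no ties occur.
\end{theorem}

\begin{proof}
We first construct symmetric matrices $H_i$ satisfying \eqref{eq:H}, and then pass to a linear system.

\smallskip
\emph{Step 1: the blocks $3,\dots,t$.} Let $t\ge3$ and $0\le s\le\nu+1$. We claim that there are symmetric matrices $H_3,\dots,H_t$ with spectra in $\{0\}\cup[\eta,1]$ and a vector $z$ such that $z^TH_jz$ does not depend on $j$, and $S=y_0I+\sum_{j\ge3}H_j$ satisfies
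\begin{equation}\label{eq:piece}
\|z\|_2^2=s,\qquad S\succeq zz^T,\qquad z^TSz=\psi(s).
\end{equation}
Moreover, $S-zz^T$ is singular if $s>y_0$. The following four cases cover all $s$, and in each of them $\psi(s)$ is read off from \eqref{eq:psi}.

(a) If $s\le y_0$, take the scalars $H_j=0$ and $z=\sqrt s$.

(b) If $s\ge y_0+p\eta$, take the scalars $H_j=(s-y_0)/p\in[\eta,1]$ and $z=\sqrt s$. Then $S=s$.

(c) If $y_0<s\le y_1$, then $p\ge2$. Let $w_3,\dots,w_t\in\R^{p-1}$ be unit vectors forming a regular simplex, so that
\begin{equation}\label{eq:simplex}
\sum_jw_j=0,\qquad \sum_jw_jw_j^T=\frac{p}{p-1}I.
\end{equation}
With $h=(s-y_0)/p\in(0,1]$, define on $\R\oplus\R^{p-1}$
\[
g_j=(\sqrt{1-h},\ \sqrt h\,w_j),\qquad H_j=I-g_jg_j^T,\qquad z=(\sqrt s,\ 0).
\]
Each $H_j$ is an orthogonal projector, $z^TH_jz=hs$, and
\[
S=\diag\Bigl(s,\ \Bigl(\nu+1-\frac{s-y_0}{p-1}\Bigr)I\Bigr)=\diag\Bigl(s,\ \frac{y_1-s}{p-1}I\Bigr).
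\]
This gives all the required properties.

(d) If $y_1<s<y_2$, then $y_2=y_0+p\eta\le\nu+1$. Write $s=\theta y_1+(1-\theta)y_2$. The previous cases provide families for $y_1$ and $y_2$, with vectors $z'$ and $z''$ satisfying $S'z'=y_1z'$ and $S''z''=y_2z''$. Take their direct sum and $z=(\sqrt\theta\,z',\sqrt{1-\theta}\,z'')$. For $x=(x',x'')$, the Cauchy--Schwarz inequality gives
\[
(z^Tx)^2\le(z'^Tx')^2+(z''^Tx'')^2\le x^TSx.
\]
Also $z^TSz=\theta y_1^2+(1-\theta)y_2^2=\psi(s)$. Finally, $w=(\sqrt\theta\,z'/y_1,\sqrt{1-\theta}\,z''/y_2)$ satisfies $Sw=z$ and $z^Tw=1$, so $(S-zz^T)w=0$.

\smallskip
\emph{Step 2: the blocks $1$ and $2$.} For $t\ge3$, take the direct sum of the families from Step 1 for $s=1+c$ and $s=1-c$. Denote their vectors by $z_+$ and $z_-$. These lie in different summands, so
\[
u=\frac{z_++z_-}{\sqrt2},\qquad v=\frac{z_+-z_-}{\sqrt2}
\]
are unit vectors with $u^Tv=c$. Put $H_1=I-vv^T$ and $H_2=I-uu^T$. By \eqref{eq:piece},
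\begin{equation}\label{eq:sum}
\sum_{i=1}^tH_i-\mu I=S-z_+z_+^T-z_-z_-^T\succeq0,
\end{equation}
and for $j\ge3$,
\begin{equation}\label{eq:passive}
u^TH_ju=v^TH_jv=\frac{\psi(1+c)+\psi(1-c)-2y_0}{2p}=1-c^2+\frac{F(c)}{2p}\le1-c^2.
\end{equation}
The last inequality is strict when $c<q$. For $t=2$, take unit vectors $u,v\in\R^2$ with $u^Tv=c$ and define $H_1,H_2$ in the same way. The smallest eigenvalue of $H_1+H_2$ is then $1-c\ge\mu$.

In both cases $u^TH_1u=v^TH_2v=1-c^2$ and $H_2u=H_1v=0$. By \eqref{eq:passive}, the error $u$ leads to the choice of block 1 and to the new error $cv$. Likewise the error $v$ leads to block 2 and to the new error $cu$. Starting from $e_0=u$, we obtain \eqref{eq:lower}.

\smallskip
\emph{Step 3: the linear system.} For $c=q$, the smallest eigenvalue of $\sum_iH_i$ is exactly $\mu$. This is clear for $t=2$. For $t\ge3$ it follows from \eqref{eq:sum} and Step 1, provided that $1+q>y_0$. If instead $1+q\le y_0$, then $F(q)=2p(q^2-1)<0$. This forces $q=\nu$, which contradicts $y_0<\nu+1$.

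For $c<q$, append the family constructed for $q$ as a direct summand, so that the smallest eigenvalue is again $\mu$. In either case, also append one coordinate on which every $H_i$ equals 1, so that no $H_i$ is zero. The iterates do not enter these summands. Now choose any blocks with $A_{\V_i}^TA_{\V_i}=\beta H_i$. They can be taken of full row rank, or all of the same size. The matrix $A$ has full column rank, and $b=0$, $x_0=u$ have the required properties.
\end{proof}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} show that for $0<\mu<t-1$ and any tie-breaking rule,
\begin{equation}\label{eq:sandwich}
q^{2k}\le\sup\frac{\|x_k-x_\star\|_2^2}{\|x_0-x_\star\|_2^2}\le q^{2(k-2)}\qquad(k\ge2).
\end{equation}
The supremum is over all consistent systems with the given $t,\alpha,\beta,\sigma_{\min}(A)$ and all $x_0\in\mathcal R(A^T)\setminus\{x_\star\}$. Hence the worst-case number of iterations needed to reduce the squared error by a factor $\varepsilon\in(0,1)$ lies between $N$ and $N+2$, where $N=\lceil\ln\varepsilon/\ln q^2\rceil$.

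Since $F$ is piecewise quadratic, $q$ can always be found by solving a quadratic equation. For most parameters it has the simple form in \eqref{eq:q0}. For $t=2$ we have $q=q_0=1-\mu$, and for larger $t$ the following holds.

\begin{theorem}\label{thm:form}
Let $t\ge3$ and $0<\mu<t-1$. Then $q\le q_0$, with equality except possibly when
\begin{equation}\label{eq:window}
\frac1{t-1}<t-1-\mu<\frac{t-1}{(t-2)^2}.
\end{equation}
In particular, $q=q_0$ if $t\ge4$ and $\mu\le t-2$. For $t=3$, condition \eqref{eq:window} means $\mu<3/2$. In that range $q=1-\mu/3$ if $\mu\ge3\eta/2$, and otherwise $q$ is the larger root of
\begin{equation}\label{eq:t3}
(2-\mu+\eta)(q+\mu-1)=2(1-q^2).
\end{equation}
\end{theorem}

\begin{proof}
Put $q_1=1-\mu/(2t-3)$, $q_2=\sqrt{\nu/(t-1)}$ and $c_*=\min\{q_1,q_2\}$, and note that $c_*\ge1-\mu$. Use the bounds $\psi(1+c)\ge(1+c)^2$ and $\psi(1-c)\ge\max\{y_0(1-c),(1-c)^2\}$. For $0\le c\le1$ they give
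\begin{equation}\label{eq:Flow}
F(c)\ge\max\bigl\{(2t-3)(1+c)(c-q_1),\ 2(t-1)(c^2-q_2^2)\bigr\}.
\end{equation}
By \eqref{eq:psi}, equality holds if $c\ge1-\mu$ and neither $1+c$ nor $1-c$ lies in $(y_1,y_2)$. The right-hand side vanishes at $c_*$, so $q\le q_0$.

If $\nu\ge(p+1)/p^2$, then $q_2\ge1/p$, and
\[
y_1-(1+q_2)=(pq_2-1)\bigl((p+1)q_2+1\bigr)\ge0.
\]
Thus $1\pm c_*\le y_1$, so $F(c_*)=0$ and $q=q_0$.

If $\nu\le1/(p+1)$, then $y_1\le1-\nu$ and $y_2\le1+\nu$. Therefore
\[
\psi(1+\nu)=(1+\nu)^2,\qquad \psi(1-\nu)\le(1-\nu)^2+2\nu(1-\nu-p\nu).
\]
These give $F(\nu)\le0$, so $q=\nu=q_0$.

Finally let $t=3$ and $\mu<3/2$. Then $q_0=c_*=q_1$, $y_0=y_1=2-\mu$ and $y_2=2-\mu+\eta$. On the interval $|1-\mu|\le c\le q_1$ we have $1-c\le y_0\le1+c$. If $\mu\ge3\eta/2$, then $1+q_1\ge y_2$, so $F(q_1)=0$. Otherwise $1+c<y_2$ on the whole interval, and there
\[
F(c)=(2-\mu+\eta)(c+\mu-1)-2(1-c^2).
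\]
At the left endpoint this equals $-2\mu(2-\mu)$ if $\mu\le1$, and $2(\eta(\mu-1)+\mu-2)$ if $\mu>1$. Both values are negative, while $F(q_1)\ge0$. The zero of $F$ is therefore the larger root of \eqref{eq:t3}, and it equals $q$ because $q_1\le\nu$.
\end{proof}

We can now compare the exact convergence factor with the one in \eqref{eq:old}. Write
\[
\rho=q^2,\qquad \rho_{\rm SQ}=1-\frac{\mu}{t-1}.
\]
We always have $\rho\le\rho_{\rm SQ}$. Comparing the three terms in \eqref{eq:q0} shows that the inequality is strict if
\[
0<\mu<2-\frac1{t-1}\qquad\text{or}\qquad t-1-\frac1{t-1}<\mu<t-1.
\]
For $t\ge3$ the first range includes every matrix of full row rank. Indeed, $A_{\V_i}A_{\V_i}^T$ is then a principal submatrix of the positive definite matrix $AA^T$, which gives $\mu\le1$. On the other hand, $\rho=\rho_{\rm SQ}$ if $t\ge4$ and $2-1/(t-1)\le\mu\le t-2$.

For ill-conditioned systems, that is, as $\mu\to0$ with $t$ and $\eta$ fixed,
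\[
\frac{\ln\rho}{\ln\rho_{\rm SQ}}\longrightarrow
\begin{cases}
\dfrac{2t-2}{2t-3},& t\ne3,\\[3mm]
\dfrac{4(2+\eta)}{6+\eta}\in\Bigl(\dfrac43,\dfrac{12}7\Bigr],& t=3.
\end{cases}
\]
The gain is largest when there are few blocks. It is small when $t$ is large, and Theorem \ref{thm:lower} shows that no larger gain is possible in these parameters.

\begin{remark}[Motzkin's method]
Suppose that the rows have unit length and that each block is a single row, so that $t=m$ and $\mu=\sigma_{\min}^2(A)$. Theorem \ref{thm:upper} gives the factor
\[
\Bigl(1-\frac{\sigma_{\min}^2(A)}{2m-3}\Bigr)^2,
\]
which improves the factor $1-\sigma_{\min}^2(A)/(m-1)$ of \cite{DG} when $\mu<2-1/(m-1)$.

For $m\ge4$ and $\mu\le1$ this factor is attained with single rows. Let $q=1-\mu/(2m-3)$ and $\delta=(1-q)/2$. With $w_j$ as in \eqref{eq:simplex}, take the unit rows
\[
(\sqrt\delta,\ \sqrt{1-\delta},\ 0),\qquad(\sqrt\delta,\ -\sqrt{1-\delta},\ 0),\qquad(2\sqrt\delta,\ 0,\ \sqrt{1-4\delta}\,w_j^T)\quad(3\le j\le m).
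\]
Then $A^TA=\diag\bigl(\mu,\,1+q,\,(1-4\delta)\frac{p}{p-1}I\bigr)$. The last entry exceeds 1 because $1-4\delta\ge\frac{2p-1}{2p+1}$, so $\sigma_{\min}^2(A)=\mu$. Take $b=0$. At each of the points $(\sqrt{1-\delta},\pm\sqrt\delta,0)^T$, one of the first two rows has zero residual and all other rows have squared residual $1-q^2$. With ties resolved by the smallest index, the method maps each of these points to $q$ times the other.
\end{remark}

\begin{remark}[Remotest projections]
If $\alpha=\beta$, the MRBK method is the method of remotest projections \cite{BK} for the subspaces $\ker A_{\V_i}$. Let $c_F$ be their Friedrichs number. By \cite[Theorem 8]{RZ}, the average of the projectors onto these subspaces has norm $((t-1)c_F+1)/t$ on the orthogonal complement of their intersection. Hence $\mu=(t-1)(1-c_F)$. For $0<c_F<1$, the exact worst-case rate of the error norm for remotest projections onto $t$ subspaces of a Euclidean space is therefore $q\bigl(t,(t-1)(1-c_F),1\bigr)$. For $t=2$ this is the classical rate $c_F$ of \cite{Aro,KW}.
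\end{remark}

\section{Maximum residual average block Kaczmarz method}\label{sec:3}

The second method of \cite{SQ} replaces the block projection by an extrapolated step of the type used in \cite{Nec}. It has a relaxation parameter $\omega\in(0,2)$.

\begin{algorithm}[ht]
\caption{The MRABK method \cite{SQ}}\label{alg:2}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Choose $i_k\in\arg\max_{1\le i\le t}\|b_{\V_i}-A_{\V_i}x_k\|_2$ and put $r=b_{\V_{i_k}}-A_{\V_{i_k}}x_k$
\STATE $x_{k+1}=x_k+\omega\dfrac{\|r\|_2^2}{\|A_{\V_{i_k}}^Tr\|_2^2}A_{\V_{i_k}}^Tr$, or $x_{k+1}=x_k$ if $r=0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Theorem 3.1 of \cite{SQ} states \eqref{eq:old} for this method, with $\mu$ replaced by $(2\omega-\omega^2)\mu$. Its proof assumes that the block used last has zero residual, which Method \ref{alg:2} does not ensure. For $\omega\ne1$ the stated bound can fail. For example, take $A=(1,\dots,1)^T\in\R^t$ with single-row blocks and $\beta=1$. Then $\|e_2\|_2^2/\|e_0\|_2^2=(1-\omega)^4$, which exceeds the stated value $(1-\omega)^2\bigl(1-(2\omega-\omega^2)\frac{t}{t-1}\bigr)$.

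We treat $\omega=1$, the value used in the experiments of \cite{SQ}. In this case a residual left in the selected block is compensated by a longer step.

\begin{theorem}\label{thm:avg}
Under the hypotheses of Theorem \ref{thm:upper}, let $t\ge3$ and $\gamma=\mu/(2t-3)$. The MRABK method with $\omega=1$ satisfies
\begin{equation}\label{eq:avg}
\|x_k-x_\star\|_2^2\le\exp(4\gamma)\,(1+\gamma)^{-2k}\|x_0-x_\star\|_2^2\qquad\text{for all }k\ge0.
\end{equation}
If $\mu\le t-2$, it also satisfies \eqref{eq:old}.
\end{theorem}

\begin{proof}
We use the operators $H_i$ of \eqref{eq:H}, and we may assume that the errors up to the index in question are nonzero. The error $e_{k+1}$ is the orthogonal projection of $e_k$ onto the hyperplane with normal $H_{i_k}e_k$. Hence
\begin{equation}\label{eq:orth}
u_k^Tu_{k+1}=c_k,\qquad u_k^TH_{i_k}u_{k+1}=0.
\end{equation}
Put $a_k=u_k^TH_{i_k}u_k=\max_iu_k^TH_iu_k$ and $d_k=u_{k+1}^TH_{i_k}u_{k+1}$. The Cauchy--Schwarz inequality for the positive semidefinite form $I-H_{i_k}$ gives
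\begin{equation}\label{eq:ad}
c_k^2\le(1-a_k)(1-d_k),\qquad\text{and so}\qquad a_k+d_k\le2(1-c_k).
\end{equation}

Suppose first that $\mu\le t-2$, that is, $\nu\ge1$. For $j\ge1$ we have $\mu\le(t-1)a_j+d_{j-1}$, and therefore
\[
(1-d_{j-1})(1-a_j)\le\frac{(1-d_{j-1})(\nu+d_{j-1})}{t-1}\le\frac{\nu}{t-1}.
\]
By \eqref{eq:ad}, $\prod_{j=0}^kc_j^2\le(1-a_0)\prod_{j=1}^k(1-d_{j-1})(1-a_j)$. Since $a_0\ge\mu/t$, this proves \eqref{eq:old}.

Now let $\mu$ be arbitrary. Write $|z|_i^2=z^TH_iz$ and $|z|^2=\sum_i|z|_i^2$, and put $v_k=u_k+u_{k+1}$. By \eqref{eq:orth} and the triangle inequality,
\begin{equation}\label{eq:blocks}
|v_k|_{i_k}^2=a_k+d_k,\qquad |v_k|_i^2\le(\sqrt{a_k}+\sqrt{a_{k+1}})^2\le2(a_k+a_{k+1})\quad\text{for all }i.
\end{equation}
We claim that for $k\ge1$,
\begin{equation}\label{eq:claim}
|v_k|^2\le(2t-3)(a_k+a_{k+1})+d_k+5d_{k-1}+\tfrac14|v_k-v_{k-1}|^2.
\end{equation}
If $i=i_{k-1}\ne i_k$, then $u_k^TH_iu_{k-1}=0$, and so
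\[
2u_k^TH_iu_{k+1}=2u_k^TH_i(v_k-v_{k-1})\le4d_{k-1}+\tfrac14|v_k-v_{k-1}|^2.
\]
Thus $|v_k|_i^2\le a_{k+1}+5d_{k-1}+\frac14|v_k-v_{k-1}|^2$. Adding \eqref{eq:blocks} for the other blocks gives \eqref{eq:claim}. If $i_{k-1}=i_k$, then $d_{k-1}=a_k$. Any two blocks other than $i_k$ together contribute at most
\[
2(\sqrt{a_k}+\sqrt{a_{k+1}})^2\le7a_k+3a_{k+1}=2a_k+3a_{k+1}+5d_{k-1}.
\]
Adding \eqref{eq:blocks} for block $i_k$ and the remaining $t-3$ blocks again gives \eqref{eq:claim}.

Next, $\|v_k+v_{k-1}\|_2\ge u_k^T(v_k+v_{k-1})=2+c_{k-1}+c_k$. Therefore
\[
\tfrac14|v_k+v_{k-1}|^2\ge\tfrac{\mu}4(2+c_{k-1}+c_k)^2\ge2\mu(c_{k-1}+c_k).
\]
Applying the parallelogram law to the last term of \eqref{eq:claim}, we obtain
\begin{equation}\label{eq:tele}
2\mu(c_{k-1}+c_k)+\tfrac12|v_k|^2-\tfrac12|v_{k-1}|^2\le(2t-3)(a_k+a_{k+1})+d_k+5d_{k-1}.
\end{equation}

Let $K\ge3$ with $e_K\ne0$, and put $C=\sum_{k=0}^{K-1}c_k$. Sum \eqref{eq:tele} over $1\le k\le K-2$, discard the term $\frac12|v_{K-2}|^2$, and move $\frac12|v_0|^2$ to the right. By \eqref{eq:blocks},
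\[
\tfrac12|v_0|^2\le(t-\tfrac12)a_0+(t-1)a_1+\tfrac12d_0.
\]
Since $t\ge3$, each $a_k$ and each $d_k$ then has total coefficient at most $4t-6$ on the right. The left side equals $2\mu(2C-c_0-c_{K-2}-2c_{K-1})\ge4\mu(C-2)$. With \eqref{eq:ad}, this yields
\[
4\mu(C-2)\le(4t-6)\sum_{k=0}^{K-1}(a_k+d_k)\le4(2t-3)(K-C).
\]
So $C\le(K+2\gamma)/(1+\gamma)$, and the arithmetic--geometric mean inequality gives
\[
\frac{\|e_K\|_2}{\|e_0\|_2}\le\Bigl(\frac CK\Bigr)^K\le\frac{(1+2\gamma/K)^K}{(1+\gamma)^K}\le\frac{\exp(2\gamma)}{(1+\gamma)^K}.
\]
For $K\le2$ the last expression is at least 1, so \eqref{eq:avg} holds in that case too.
\end{proof}

\begin{remark}
In the systems of Theorem \ref{thm:lower}, the operators $H_1$ and $H_2$ are orthogonal projectors. Methods \ref{alg:1} and \ref{alg:2} with $\omega=1$ therefore produce the same iterates there. Let $t\ge4$. For $\mu\le2-1/(t-1)$, the worst-case asymptotic factor of the MRABK method thus lies between $(1-\gamma)^2$ and $(1+\gamma)^{-2}$, so it equals
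\[
1-\frac{\mu}{t-3/2}+O(\gamma^2).
\]
For $2-1/(t-1)\le\mu\le t-2$ it is exactly $1-\mu/(t-1)$.
\end{remark}

\section{Numerical examples}\label{sec:4}

The worst case already occurs for very small systems. Take three single-row blocks and
\[
A=\begin{pmatrix}1&3\\1&-3\\2&0\end{pmatrix},\qquad b=0,\qquad x_0=\begin{pmatrix}3\\1\end{pmatrix}.
\]
Here $\alpha=4$, $\beta=10$ and $A^TA=\diag(6,18)$. Hence $\mu=0.6=3\eta/2$, and Theorem \ref{thm:form} gives $q=0.8$. We have $Ax_0=(6,0,6)^T$. With ties resolved by the smallest index, the iterates are $x_k=0.8^k(3,(-1)^k)^T$. The squared error contracts by exactly $\rho=0.64$ at each iteration, whereas $\rho_{\rm SQ}=0.7$.

Table \ref{tab:1} lists further values, obtained by evaluating the formulas of Section \ref{sec:2}. Its last column is the factor by which \eqref{eq:old} overestimates the worst-case number of iterations as the tolerance tends to zero. The case $t=3$ occurs in eight of the fifteen test problems of \cite{SQ}.

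\begin{table}[ht]
\centering
\caption{The convergence factor of \cite{SQ} and the exact worst-case factor.}\label{tab:1}
\begin{tabular}{cccccc}
\toprule
$t$&$\mu$&$\alpha/\beta$&$\rho_{\rm SQ}$&$\rho$&$\ln\rho/\ln\rho_{\rm SQ}$\\
\midrule
2&0.1&any&0.9000&0.8100&2.00\\
3&0.1&$1$&0.9500&0.9167&1.70\\
3&0.1&$\le1/15$&0.9500&0.9344&1.32\\
4&0.1&any&0.9667&0.9604&1.19\\
4&2.0&any&0.3333&0.3333&1.00\\
4&2.9&any&0.0333&0.0100&1.35\\
10&0.1&any&0.9889&0.9883&1.06\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:5}

We have determined the worst-case convergence factor of the MRBK method as a function of the number of blocks, the two paving bounds and the smallest nonzero singular value. It is always attained by an iteration that alternates between two blocks, and it fixes the worst-case iteration count to within two. Any smaller factor must therefore use further information about the system. For the MRABK method with $\omega=1$ and at least four blocks, the worst-case factor is the same to first order in $\mu$. We have not determined the exact factor of that method for all $\mu$ and $\omega$, nor the worst case of the MRBK method within the smaller class of matrices of full row rank.

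\begin{thebibliography}{99}
\bibitem{Kac} Kaczmarz S (1937) Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. Bull Int Acad Polon Sci Lett A 35:355--357
\bibitem{YD} Yu R, Diakonikolas J (2026) Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034
\bibitem{SV} Strohmer T, Vershynin R (2009) A randomized Kaczmarz algorithm with exponential convergence. J Fourier Anal Appl 15:262--278
\bibitem{Agm} Agmon S (1954) The relaxation method for linear inequalities. Canad J Math 6:382--392
\bibitem{MS} Motzkin TS, Schoenberg IJ (1954) The relaxation method for linear inequalities. Canad J Math 6:393--404
\bibitem{BW} Bai Z-Z, Wu W-T (2018) On greedy randomized Kaczmarz method for solving large sparse linear systems. SIAM J Sci Comput 40:A592--A606
\bibitem{DG} Du K, Gao H (2019) A new theoretical estimate for the convergence rate of the maximal weighted residual Kaczmarz algorithm. Numer Math Theory Methods Appl 12:627--639
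\bibitem{Nut} Nutini J, Sepehry B, Laradji I, Schmidt M, Koepke H, Virani A (2016) Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. Proc UAI 2016. arXiv:1612.07838
\bibitem{HN} Haddock J, Needell D (2019) On Motzkin's method for inconsistent linear systems. BIT 59:387--401
\bibitem{NT} Needell D, Tropp JA (2014) Paved with good intentions: analysis of a randomized block Kaczmarz method. Linear Algebra Appl 441:199--221
\bibitem{Nec} Necoara I (2019) Faster randomized block Kaczmarz algorithms. SIAM J Matrix Anal Appl 40:1425--1452
\bibitem{GO} Griebel M, Oswald P (2012) Greedy and randomized versions of the multiplicative Schwarz method. Linear Algebra Appl 437:1596--1610
\bibitem{BK} Borodin PA, Kopeck\'a E (2020) Alternating projections, remotest projections, and greedy approximation. J Approx Theory 260:105486
\bibitem{SQ} Sun W-N, Qin M (2024) On maximum residual block Kaczmarz method for solving large consistent linear systems. arXiv:2404.09448
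\bibitem{Aro} Aronszajn N (1950) Theory of reproducing kernels. Trans Amer Math Soc 68:337--404
\bibitem{KW} Kayalar S, Weinert HL (1988) Error bounds for the method of alternating projections. Math Control Signals Systems 1:43--59
\bibitem{RZ} Reich S, Zalas R (2017) The optimal error bound for the method of simultaneous projections. J Approx Theory 223:96--107. arXiv:1704.00308
\end{thebibliography}

\end{document}
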